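\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Bootstrap for $U$-statistics: A proof by coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sharipov, Tewes and Wendler showed that a $U$-statistic of dependent data can be bootstrapped by averaging the $U$-statistics of randomly drawn blocks. We give a short proof of their theorem. Each draw is coupled with a normal random variable, and one application of Fatou's lemma yields the consistency of both the bootstrap distribution and the bootstrap variance. The only limit theorem for mixing sequences that we quote is Ibragimov's central limit theorem for partial sums.
\end{abstract}

\maketitle

\section{Introduction}
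The limit variance of a statistic of a time series usually involves infinitely many unknown covariances. Block resampling makes inference possible without estimating them one by one, see Carlstein \cite{carl}, K\"unsch \cite{kuns} and Politis and Romano \cite{pol1}. For $U$-statistics, Dehling and Wendler \cite{dehl} justified recomputing the statistic on a sample assembled from random blocks. Sharipov, Tewes and Wendler \cite{stw} proposed a cheaper method, which we now describe.

Let $(X_n)_{n\in\N}$ be a stationary sequence with values in a measurable space and with marginal law $F$. Let $h$ be a symmetric measurable kernel and $\theta=\iint h\,dF\,dF$. For a set $A\subset\N$ of $k\geq2$ indices, put
\[
U(A)=\frac{2}{k(k-1)}\sum_{a,b\in A,\ a<b}h(X_a,X_b),\qquad Z(A)=\sqrt{k}\,\big(U(A)-\theta\big).
\]
The $U$-statistic is $U_n(h)=U(\{1,\ldots,n\})$, and one wants to estimate the law of $T_n=\sqrt n\,(U_n(h)-\theta)$. Given a block length $l=l(n)$ and $m=\lfloor n/l\rfloor$, the circular and the nonoverlapping blocks are
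\begin{align*}
B_1(j)&=\{j,\ldots,j+l-1\}\ \text{modulo } n, & j&=1,\ldots,n,\\
B_2(j)&=\{(j-1)l+1,\ldots,jl\}, & j&=1,\ldots,m,
\end{align*}
with residues taken in $\{1,\ldots,n\}$. For $i=1,2$, the bootstrap version $U_n^{i\star}(h)$ is the average of $m$ draws with replacement from the values $U(B_i(j))$. We write $P^\star$, $E^\star$ and $\Var^\star$ when conditioning on the data, and set
\[
T_n^\star=\sqrt{ml}\,\big(U_n^{i\star}(h)-E^\star U_n^{i\star}(h)\big).
\]
We will also need the kernels of the Hoeffding decomposition \cite{hoef},
\[
h_1(x)=\int h(x,y)\,dF(y)-\theta,\qquad h_2(x,y)=h(x,y)-h_1(x)-h_1(y)-\theta,
\]
which have $F$-integral zero in each argument.

The consistency proof in \cite{stw} decomposes $T_n^\star$ into a linear and a degenerate part. For the first it quotes the consistency of the block bootstrap for the mean (Lahiri \cite[Theorem 3.2]{lahi}), and for the second a moment bound. The simplest earlier approach known to us, and the closest to ours, is that of Tewes, Politis and Nordman \cite{tpn}, which builds on Radulovi\'c \cite{radu} and Politis, Romano and Wolf \cite{prw}. They view the bootstrap law as a convolution power of the subsampling distribution. Once subsampling is known to be consistent, their route has three further stages. Convergence of second moments gives uniform integrability. This controls truncated empirical moments and makes the subsampling variance consistent (their Theorem 3). A separate limit theorem (their Theorem 1) then passes from the variance to the convolution.

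The goal of this paper is to replace these stages by one step, Lemma \ref{lem2} below. We generate each bootstrap draw and a normal variable from the same uniform variable. Then we apply Fatou's lemma on the joint space of the data and the uniform variable, where the second moment of a draw is already known by stationarity. It follows that $T_n^\star$ is close in $L^2$ to an exactly normal variable, and both consistency statements can be read off. No truncation, uniform integrability argument, law of large numbers for the squared block statistics or central limit theorem for the resampled variables is needed, and one argument covers both block schemes.

The tools are classical. Coupling sums term by term goes back to Mallows \cite{mall} and, for the bootstrap, to Bickel and Freedman \cite{bick}. The Fatou argument is the usual proof of F.~Riesz's criterion for convergence in mean, see Novinger \cite{novi}. Two steps are shared with the earlier approaches: Yoshihara's bound for the degenerate part \cite{yosh} and the variance bound for subsampling of Politis and Romano \cite{pol2}. We prove both in full. Section 2 contains the statements and Section 3 the proofs.

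\section{Main results}
Let $\mu_{k,r}$ be the joint law of $(X_a)_{a\leq k}$ and $(X_a)_{a\geq k+r}$, and let $\nu_{k,r}$ be the product of their laws. The coefficients of strong mixing and of absolute regularity are
\[
\alpha(r)=\sup_{k,S,S'}|(\mu_{k,r}-\nu_{k,r})(S\times S')|,\qquad
\beta(r)=\sup_{k,S}|(\mu_{k,r}-\nu_{k,r})(S)|,
\]
where the suprema run over measurable sets. For the equivalent definition of $\beta$ by conditional probabilities, see Bradley \cite[Chapter 3]{bra2}. Both sequences are nonincreasing, and $\alpha\leq\beta\leq1$. The limit variance will be
\[
\sigma^2=4Eh_1(X_1)^2+8\sum_{r=1}^\infty E\big[h_1(X_1)h_1(X_{1+r})\big].
\]

\begin{theorem}\label{theo1}
Suppose that, for some $\delta>0$ and $M<\infty$,
\begin{itemize}
\item $\iint|h|^{2+\delta}\,dF\,dF\leq M$,
\item $E|h(X_1,X_{1+k})|^{2+\delta}\leq M$ for all $k\geq1$,
\item $\sum_{r\geq1}\beta(r)^{\delta/(2+\delta)}<\infty$,
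\item $l\to\infty$ and $l/n\to0$.
\end{itemize}
Then, for $i=1,2$,
\begin{equation}\label{var}
E\Big|\Var^\star\big[\sqrt{ml}\,U_n^{i\star}(h)\big]-\Var\big[\sqrt n\,U_n(h)\big]\Big|\to0.
\end{equation}
If the limit law is nondegenerate, that is $\sigma>0$, then also
\begin{equation}\label{dist}
\sup_{x\in\R}\big|P^\star(T_n^\star\leq x)-P(T_n\leq x)\big|\to0\quad\text{in probability.}
\end{equation}
\end{theorem}

This contains the main theorem of \cite{stw} (Theorem 2.1 there), which assumes $\beta(r)=O(r^{-\rho})$ with $\rho>(2+\delta)/\delta$ and $l=O(n^\epsilon)$ with $\epsilon<1$, and gives convergence in probability in place of \eqref{var}. Block lengths $l=o(n)$ are already allowed in \cite{tpn}. The condition $\sigma>0$ is not written out in \cite{stw}, where the kernel is only assumed to be nondegenerate. It has to be understood there too: Section \ref{zero} shows that \eqref{dist} is false without it.

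The proof carries over to the strongly mixing case, Theorem 2.2 of \cite{stw}. Here we take the observations to be real, as in \cite{dehl}. The kernel is called $\mathcal P$-Lipschitz-continuous if there is a constant $K$ with
\[
E\big[|h(X,Y)-h(X',Y)|\,I(|X-X'|\leq\epsilon)\big]\leq K\epsilon\qquad\text{for all }\epsilon>0
\]
whenever each of $(X,Y)$ and $(X',Y)$ has law $F\otimes F$ or the law of a pair $(X_a,X_b)$, $a\neq b$. We read the definition with the pairs in either time order.

\begin{theorem}\label{theo2}
The conclusions of Theorem \ref{theo1} remain true if the condition on $\beta$ is replaced by the following ones:
\begin{itemize}
\item $X_1$ is real valued and $E|X_1|^\gamma<\infty$ for some $\gamma>0$,
\item $h$ is $\mathcal P$-Lipschitz-continuous,
\item $\alpha(r)=O(r^{-\rho})$ for some $\rho>\kappa:=\frac{3\gamma\delta+\delta+5\gamma+2}{2\gamma\delta}$.
\end{itemize}
\end{theorem}

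\section{Proofs of the theorems}
\subsection{Preliminary results}
The letter $C$ stands for constants that depend only on the process and the kernel. We write $\Phi_\sigma$ for the distribution function of $N(0,\sigma^2)$, which is the point mass at zero if $\sigma=0$, and $\Phi=\Phi_1$.

We use the central limit theorem of Ibragimov \cite{ibra} in the following form. Let $(\xi_a)$ be stationary and centred, with $E|\xi_1|^{2+\delta}<\infty$ and $\sum_r\alpha(r)^{\delta/(2+\delta)}<\infty$. Then the series $\tau^2=E\xi_1^2+2\sum_{r\geq1}E\xi_1\xi_{1+r}$ converges absolutely, and $n^{-1/2}\sum_{a\leq n}\xi_a$ tends in law to $N(0,\tau^2)$, with variance tending to $\tau^2$.

The first lemma does not involve the bootstrap. Its proof is Yoshihara's argument \cite{yosh}, applied to arbitrary index sets so as to include the circular blocks that wrap around.

\begin{lemma}\label{lem1}
Under the conditions of Theorem \ref{theo1}, $\sup_AEZ(A)^2<\infty$. Moreover, $T_n$ tends in law to $N(0,\sigma^2)$, and both $ET_n^2$ and $\Var T_n$ tend to $\sigma^2$.
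\end{lemma}

\begin{proof}
Put $p=2+\delta$, $w_0=1$ and $w_r=\beta(r)^{\delta/p}$. By Jensen's inequality, the variables $h_1(X_a)$ and $h_2(X_a,X_b)$, $a\neq b$, are bounded in $L^p$, and $h_2\in L^p(F\otimes F)$.

Let $g$ be a product $h_1(X_a)h_1(X_b)$, or a product $h_2(X_a,X_b)h_2(X_c,X_d)$ with $a<b$, $c<d$. Sort its indices, keeping repetitions, and let $r$ be the first or the last gap in this list. We claim that
\begin{equation}\label{cov}
|Eg|\leq Cw_r.
\end{equation}
For $r=0$ this is the Cauchy--Schwarz inequality. For $r\geq1$, the gap cuts off an observation that occurs only once in $g$. Let $\mu$ be the joint law of the observations in $g$, and $\nu$ their law after this one is replaced by an independent copy. Then $\int g\,d\nu=0$, and $|\mu-\nu|$ has total mass at most $2\beta(r)$. H\"older's inequality gives
\[
|Eg|\leq\int|g|\,d|\mu-\nu|\leq\Big(\int|g|^{p/2}\,d(\mu+\nu)\Big)^{2/p}\big(2\beta(r)\big)^{\delta/p}\leq Cw_r,
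\]
because both factors of $g$ are bounded in $L^p(\mu)$ and in $L^p(\nu)$.

For $|A|=k$, the Hoeffding decomposition reads
\[
Z(A)=\frac{2}{\sqrt k}\sum_{a\in A}h_1(X_a)+\frac{2}{\sqrt k\,(k-1)}\sum_{a,b\in A,\ a<b}h_2(X_a,X_b)=:L(A)+R(A).
\]
By \eqref{cov}, $EL(A)^2\leq C\sum_rw_r<\infty$. As $w_r$ is nonincreasing, \eqref{cov} stays true if gaps are measured between the ranks of the indices in $A$. At most $4!\,k^2$ quadruples of ranks have first gap $r$ and last gap $s$. Hence
\[
ER(A)^2\leq\frac Ck\sum_{r,s=0}^{k-1}w_{\max(r,s)}=C\sum_{r=0}^{k-1}\frac{2r+1}{k}\,w_r.
\]
The right-hand side is bounded, and it tends to zero as $k\to\infty$ by dominated convergence. It remains to apply Ibragimov's theorem to $\xi_a=2h_1(X_a)$.
\end{proof}

The second lemma is the coupling step. It assumes nothing about dependence.

\begin{lemma}\label{lem2}
For each $n$, let $\hat F_n$ be the empirical distribution function of $N=N(n)$ real statistics of the data. Let $Z_1^\star,\ldots,Z_m^\star$ be drawn from these with replacement, and let $S_n^\star=m^{-1/2}\sum_{j\leq m}(Z_j^\star-E^\star Z_j^\star)$. Suppose that, for some $\sigma\geq0$,
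\begin{itemize}
\item[(a)] $\hat F_n(x)\to\Phi_\sigma(x)$ in probability at each continuity point $x$ of $\Phi_\sigma$,
\item[(b)] the unconditional second moment $E(Z_1^\star)^2$ tends to $\sigma^2$.
\end{itemize}
Then $E|\Var^\star S_n^\star-\sigma^2|\to0$. If $\sigma>0$, then $\sup_x|P^\star(S_n^\star\leq x)-\Phi_\sigma(x)|\to0$ in probability.
\end{lemma}

\begin{proof}
For $0<v<1$, let $Q_n(v)$ be the $\lceil Nv\rceil$-th smallest of the statistics, so that $Q_n(v)\leq x$ if and only if $v\leq\hat F_n(x)$. Let $V_1,V_2,\ldots$ be independent and uniform on $(0,1)$, and independent of the data. We may realise the draws as $Z_j^\star=Q_n(V_j)$, and we put $Y_j=\sigma\Phi^{-1}(V_j)$.

Fix $v$ and $\epsilon>0$, and let $y=\sigma\Phi^{-1}(v)$. Since $\Phi_\sigma(y-\epsilon)<v<\Phi_\sigma(y+\epsilon)$, condition (a) gives
\[
P\big(|Q_n(v)-y|>\epsilon\big)\leq P\big(\hat F_n(y-\epsilon)\geq v\big)+P\big(\hat F_n(y+\epsilon)<v\big)\to0.
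\]
Integrating over $v$, we see that $Z_1^\star\to Y_1$ in probability. Fatou's lemma yields $\liminf E(Z_1^\star+Y_1)^2\geq4\sigma^2$, so by (b)
\[
E(Z_1^\star-Y_1)^2=2E(Z_1^\star)^2+2\sigma^2-E(Z_1^\star+Y_1)^2\to0.
\]
Given the data, $G_n=m^{-1/2}\sum_{j\leq m}Y_j$ has exactly the law $N(0,\sigma^2)$, and the differences $Z_j^\star-Y_j$ are independent and identically distributed. Therefore
\[
\Delta_n^2:=E^\star(S_n^\star-G_n)^2=\Var^\star(Z_1^\star-Y_1)\leq E^\star(Z_1^\star-Y_1)^2,
\]
and $E\Delta_n^2\to0$. The triangle inequality in $L^2(P^\star)$ gives $|(\Var^\star S_n^\star)^{1/2}-\sigma|\leq\Delta_n$, which implies the first claim. If $\sigma>0$, the density of $G_n$ is at most $1/\sigma$, and Chebyshev's inequality gives, for every $\epsilon>0$,
\[
\sup_{x\in\R}\big|P^\star(S_n^\star\leq x)-\Phi_\sigma(x)\big|\leq\frac{\epsilon}{\sigma}+\frac{\Delta_n^2}{\epsilon^2}.
\]
This implies the second claim.
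\end{proof}

\subsection{Proof of Theorem \ref{theo1}}\label{main}
We apply Lemma \ref{lem2} to the statistics $Z(B_i(j))$, for which $S_n^\star=T_n^\star$. Apart from a fraction at most $l/n$, the blocks are intervals, and for an interval the statistic has the law of $T_l$. By Lemma \ref{lem1}, the other blocks have bounded second moments, and
\begin{align*}
E(Z_1^\star)^2&=ET_l^2+O(l/n)\to\sigma^2,\\
E\hat F_n(x)&=P(T_l\leq x)+O(l/n)\to\Phi_\sigma(x)
\end{align*}
at continuity points $x$ of $\Phi_\sigma$. Apart from a fraction $O(l/n)$, the pairs of blocks consist of two intervals at distance at least $l$. (The exceptional fraction is at most $6l/n$ for $i=1$ and $3/m$ for $i=2$.) For such a pair, the two indicators in $\hat F_n(x)$ have covariance at most $\alpha(l)$. So
\[
\Var\hat F_n(x)\leq\alpha(l)+O(l/n)\to0.
\]
Thus (a) and (b) hold. On the other hand, Lemma \ref{lem1} gives $\Var T_n\to\sigma^2$ and, if $\sigma>0$, $P(T_n\leq x)\to\Phi_\sigma(x)$, uniformly in $x$ because $\Phi_\sigma$ is continuous. Comparing with the conclusions of Lemma \ref{lem2}, we obtain \eqref{var} and \eqref{dist}. \qed

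\subsection{Proof of Theorem \ref{theo2}}
Ibragimov's theorem still applies, as $\kappa>(2+\delta)/\delta$. The only other use of absolute regularity was in \eqref{cov}. So it suffices to prove \eqref{cov} for $r\geq1$ with the summable weights $w_r=r^{-\rho/\kappa}$. We may assume $\|X_1\|_\gamma>0$, since otherwise $g=0$.

Following Dehling and Wendler \cite{dehl}, we use Bradley's coupling \cite[Theorem 3]{bra1}. It states that if $X$ is real, $W$ is a random vector, $\alpha$ is the strong mixing coefficient between them and $0<\epsilon\leq\|X\|_\gamma<\infty$, then an enlarged probability space carries a copy $X'$ of $X$, independent of $W$, with
\[
P(|X-X'|\geq\epsilon)\leq18\big(\|X\|_\gamma\,\alpha^2/\epsilon\big)^{\gamma/(2\gamma+1)}.
\]
Let $X$ be the observation cut off by the gap and $W$ the other observations in $g$. Take $\epsilon=\|X\|_\gamma w_r^{(1+\delta)/\delta}$ and $J=I(|X-X'|\leq\epsilon)$. Since $\alpha(r)\leq Cw_r^\kappa$ and $2\kappa-\frac{1+\delta}{\delta}=\frac{(2\gamma+1)p}{\gamma\delta}$, we have $P(J=0)\leq Cw_r^{p/\delta}$.

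Let $D$ be the factor of $g$ that contains $X$, minus the same factor with $X'$ in place of $X$, and let $\eta$ be the other factor. Then $Eg=ED\eta$. Also $E|D|J\leq2K\epsilon$ by $\mathcal P$-Lipschitz-continuity, where the contribution of $h_1$ is bounded by taking $Y$ independent of $(X,X')$. H\"older's inequality on $\{J=1\}$ and on $\{J=0\}$ gives
\[
|Eg|\leq\big(E|D|J\big)^{\frac{\delta}{1+\delta}}\|D\|_p^{\frac1{1+\delta}}\|\eta\|_p+P(J=0)^{\frac\delta p}\|D\|_p\|\eta\|_p\leq Cw_r,
\]
as required. \qed

\subsection{The case $\sigma=0$}\label{zero}
If $\sigma=0$, the results above show that the law of $T_n$ and, in probability, the bootstrap law both tend to the point mass at zero. Statement \eqref{dist} can nevertheless fail for a nondegenerate kernel.

Let $h(x,y)=(x+y)/2$ and $X_a=\zeta_a-\zeta_{a-1}$, with independent standard normal $\zeta_a$. All moments are finite, $\beta(r)=0$ for $r\geq2$, and $h_1(x)=x/2$, but $\sigma=0$. For a block $B$, the sum $\sqrt l\,Z(B)=\sum_{a\in B}X_a$ telescopes. It has law $N(0,2)$ if $B$ is an interval, and second moment at most $4$ otherwise. So the argument of Section \ref{main} applies to the statistics $\sqrt l\,Z(B)$, with limit $N(0,2)$, and
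\[
P^\star\big(T_n^\star\leq l^{-1/2}\big)\to\Phi\big(1/\sqrt2\big)<1\quad\text{in probability.}
\]
But $T_n$ has law $N(0,2/n)$, so $P(T_n\leq l^{-1/2})\to1$. Hence \eqref{dist} fails for both block schemes and every admissible block length.

\end{document}
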